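# Tail Gini Functional under Arbitrary Tail Association

Claude

*Autonomous unpublished manuscript*

The tail Gini functional measures the variability of a loss when a systemic variable is extreme. Asymptotically normal estimators at extreme levels are known under asymptotic dependence, and under asymptotic independence with sufficiently strong positive association. Wang, Chen and Li left negative association open. We construct a single estimator that is asymptotically normal in all these regimes. It allows real losses, needs no heavy marginal tail, and yields a confidence band over all extreme levels. Under positive association we recover the theorem of Wang, Chen and Li for a wider range of thresholds. Under negative association we show that the margins and the joint upper tail determine neither the sign nor the order of the functional, and that our estimator attains the minimax rate. A variant is consistent for Pareto losses under every Gaussian copula with correlation $0<|\varrho|<1$.

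## 1 Introduction

Value at Risk and Expected Shortfall describe the size of a tail loss, but not its dispersion. Furman, Wang and Zitikis (2017) measured that dispersion by a tail version of the Gini mean difference $\operatorname{Gini}(X)=4\operatorname{Cov}(X,F_1(X))$, where $F_1$ is the distribution function of the loss $X$. In systemic risk the tail event concerns a second variable $Y$, such as the loss of a market index, with distribution function $F_2$. Hou and Wang (2021) therefore defined
$$
\operatorname{TG}_p(X;Y)=\frac4p\operatorname{Cov}\big(X,F_2(Y)\mid F_2(Y)>1-p\big).
$$
The statistical problem is to estimate this quantity from $n$ observations when $p$ is of order $1/n$ or smaller.

Earlier work is organized by the coefficient of tail dependence $\eta\in(0,1]$ of Ledford and Tawn (1996), defined through
$$
\tau_t(x,y):=t^{-1/\eta}\,\mathbf P\big(1-F_1(X)<tx,\ 1-F_2(Y)<ty\big)\to\tau(x,y)>0,\qquad t\to0. \tag{1}
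$$
Hou and Wang (2021) treat asymptotic dependence, $\eta=1$. Building on Cai and Musta (2020) and Sun and Chen (2022), Wang, Chen and Li (2023), henceforth WCL, treat positive association, $1/2<\eta<1$. They assume that $X$ has extreme value index $\gamma_1>0$ and extrapolate from an intermediate level $k/n$. Their extrapolation exponent and their rate of convergence are
$$
\kappa_0=1+\gamma_1-1/\eta,\qquad M_n=\sqrt k\,(n/k)^{1/2-1/(2\eta)}.
$$
Their conditions force $\kappa_0>0$. They leave negative association, $\eta<1/2$, as an open problem, and they note that the Gaussian copula model in their simulations lies outside their theory. The recent study of CoVaR by Zhong (2026) is also restricted to $1/2<\eta<1$.

The goal of this paper is to remove the restriction on $\eta$. We estimate the extrapolation exponent directly from the losses that accompany the largest values of $Y$. The results are as follows.

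- Theorem 1 gives asymptotic normality, a consistent standard error and a simultaneous confidence band. It places no condition on $\eta$ or on how fast $p\to0$.
- Theorem 2 recovers the main theorem of WCL under weaker conditions and extends it to real losses. In their Model 1(a), the supremum of the attainable rate exponents rises from $1/16$ to $1/9$.
- For $\eta\le1/2$, Proposition 2 shows that no extrapolation formula based on $(\gamma_1,\eta,\tau)$ can be valid in general. Theorem 3 gives the minimax rate, including its logarithmic factor.
- Theorem 4 and Proposition 3 give a consistent estimator in the Gaussian copula model of WCL. For this model we prove consistency only.

Several ingredients are borrowed. Conditioning on one extreme component is the viewpoint of Heffernan and Tawn (2004), Fougères and Soulier (2012) and Kulik and Soulier (2015). The U-statistic form of the Gini covariance goes back to Schechtman and Yitzhaki (1987). Our exponent estimator is Hosking's (1990) L-moment estimator of a generalized Pareto shape, with L-moments replaced by the L-comoments of Serfling and Xiao (2007). The extrapolation follows Weissman (1978), and the lower bound uses a perturbation in the style of Hall and Welsh (1984). Extrapolation from several levels spaced as powers of $n$ appears in de Valk (2016). For a rank-based conditional mean, Bücher and Krali (2026) also observe that the non-extreme part of $X$ matters.

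Section 2 states the results, Section 3 works out four models, and Section 4 contains the proofs. Numbered items of WCL refer to the arXiv version.

We write $Q_1$ for the quantile function of $X$, $X^+=\max(X,0)$ and $X^-=\min(X,0)$. A positive function $f$ is regularly varying at zero with index $a$ if $f(tu)/f(t)\to u^a$ as $t\to0$, for all $u>0$. The letter $C$ denotes positive constants that may change from line to line. We set $|\log x|=\infty$ for $x\le0$.

## 2 Main results

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X$ is real and $F_2$ is continuous. Put $V=1-F_2(Y)$, and let $\mathbf P_t$, $\mathbf E_t$ and $\operatorname{Var}_t$ refer to the conditional law given $V<t$. Under $\mathbf P_t$ the variable $U=V/t$ is uniform on $(0,1)$. Write
$$
\theta(t)=\operatorname{TG}_t(X;Y),\quad \mu(t)=\mathbf E_tX,\quad \sigma^2(t)=\operatorname{Var}_tX,\quad Z_t=\frac{X-\mu(t)}{\sigma(t)}.
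$$
With $w_2(u)=2(1-2u)$, the definition gives
$$
\theta(t)=\mathbf E_t[Xw_2(U)]=4\int_0^1u\,\mu(tu)\,du-2\mu(t). \tag{2}
$$

**Assumption 1.** Near zero, $\theta$ has a constant nonzero sign, and $|\theta|$ is regularly varying at zero with index $-\kappa$ for some $\kappa\in\mathbb R$.

**Assumption 2.** The function $\sigma$ is finite near zero and regularly varying at zero with index $-\lambda$, where $\lambda<1/2$. The limit $r=\lim_{t\to0}\theta(t)/\sigma(t)$ exists.

Assumption 1 is presupposed by any extrapolation with a power of $k/(np)$. Both $\theta$ and $\kappa$ may be negative. By (2), $|\theta|\le2\sigma/\sqrt3$, so $\kappa\le\lambda$. If $\kappa<\lambda$, then $r=0$ automatically.

The extrapolation error is measured by
$$
A(t)=\sup_{0<u\le2}\frac{\big|\log\{u^\kappa\theta(tu)/\theta(t)\}\big|}{1+|\log u|}.
$$
Under Assumption 1, Potter's bounds (de Haan and Ferreira, 2006, Proposition B.1.9) give $A(t)\to0$. For $k=k(n)$ put
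$$
t_n=k/n,\qquad R_n=\sqrt k\,|\theta(t_n)|/\sigma(t_n).
$$

**Assumption 3.** As $n\to\infty$, we have $k\to\infty$, $t_n\to0$, $R_n\to\infty$ and $R_nA(t_n)\to0$. Moreover, for every $\varepsilon>0$,
$$
\mathbf E_{2t_n}\big[Z_{2t_n}^2I(|Z_{2t_n}|>\varepsilon\sqrt k)\big]\to0 .
$$

The last requirement is Lindeberg's condition. It holds if $Z_t^2$ is uniformly integrable under $\mathbf P_t$, or if $k^{1-q/2}\mathbf E_{2t_n}|Z_{2t_n}|^q\to0$ for some $q>2$.

### 2.1 General association

Let $X_{[i]}$ be the loss paired with the $i$th largest of $Y_1,\dots,Y_n$. Define
$$
\hat\theta_{k/n}=\binom k2^{-1}\sum_{i<j\le k}(X_{[i]}-X_{[j]}),\qquad
\hat D_{k/n}=\binom k3^{-1}\sum_{i<j<l\le k}(X_{[i]}-X_{[j]}).
$$
For positive losses, the intermediate estimator of WCL equals $n\hat\theta_{k/n}/(n+1)$. The factor $n/(n+1)$ affects none of the limits below.

The second statistic estimates
$$
D(t):=3\int_0^1u^2\theta(tu)\,du=\mathbf E_t[Xw_3(U)],\qquad w_3(u)=3(1-u)(1-3u), \tag{3}
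$$
where the equality follows from (2) and Fubini's theorem. Since $D(t)/\theta(t)\to3/(3-\kappa)$, we set
$$
\hat\kappa=3\big(1-\hat\theta_{k/n}/\hat D_{k/n}\big),
$$
with $\hat\kappa=0$ if the denominator vanishes.

To describe the limit, let $\chi_\kappa=(1-\kappa/3)\{(3-\kappa)w_3-3w_2\}$ and $r_0=r(1-\kappa/2)$. For $w$ in the span of $w_2$ and $w_3$, put
$$
\Sigma(w)=(1-2\lambda-r_0^2)\int_0^1w^2(u)u^{-2\lambda}du+r_0^2(1-\kappa)^2\operatorname{Var}\Big(\int_U^1w(x)x^{-\kappa-1}dx\Big).
$$
Define the symmetric $2\times2$ matrix $\Omega$ by
$$
(x_1,x_2)\,\Omega\,(x_1,x_2)^\top=\Sigma(x_1w_2+x_2\chi_\kappa)+x_1^2\kappa^2r^2 .
$$

**Proposition 1.** Under Assumptions 1–3, $\Omega$ is positive definite and
$$
R_n\Big(\frac{\hat\theta_{k/n}}{\operatorname{TG}_{k/n}(X;Y)}-1,\ \hat\kappa-\kappa\Big)\xrightarrow{d}N(0,\Omega).
$$

For $0<p\le k/n$, let $d_n=k/(np)$ and define
$$
\tilde\theta_p=d_n^{\hat\kappa}\,\hat\theta_{k/n},\qquad s_p^2=R_n^{-2}\,(1,\log d_n)\,\Omega\,(1,\log d_n)^\top .
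$$
Thus $s_p$ is of order $(1+\log d_n)/R_n$. To estimate it, let $\bar X$ be the mean of $X_{[1]},\dots,X_{[k]}$. Let $\hat\Sigma(w)$ be the empirical variance of the $k$ numbers
$$
\hat\psi_i=(X_{[i]}-\bar X)\,w(i/k)+\frac1k\sum_{j=i+1}^k(X_{[j]}-\bar X)\,w'(j/k),
$$
and put
$$
\hat s_p^2=\frac1k\Big\{\frac{\hat\Sigma(w_2+\chi_{\hat\kappa}\log d_n)}{\hat\theta_{k/n}^2}+\hat\kappa^2\Big\}.
$$

**Theorem 1.** Suppose that Assumptions 1–3 hold.

(i) For every sequence $p=p(n)\in(0,k/n]$,
$$
\frac1{s_p}\log\frac{\tilde\theta_p}{\operatorname{TG}_p(X;Y)}\xrightarrow{d}N(0,1).
$$
If $\log d_n=o(R_n)$, the logarithm may be replaced by $\tilde\theta_p/\operatorname{TG}_p(X;Y)-1$.

(ii) We have $\sup_{0<p\le k/n}|\hat s_p/s_p-1|\to0$ in probability. In particular, (i) holds with $\hat s_p$ in place of $s_p$.

(iii) For every $z>0$,
$$
\liminf_{n\to\infty}\mathbf P\Big(\Big|\log\frac{\tilde\theta_p}{\operatorname{TG}_p(X;Y)}\Big|\le z\hat s_p\ \text{ for all }p\in(0,k/n]\Big)\ge1-e^{-z^2/2}.
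$$

Neither $\tilde\theta_p$ nor $\hat s_p$ requires knowledge of the dependence regime, so no preliminary test of asymptotic independence is needed.

### 2.2 Positive association

We now verify Assumptions 1–3 in the setting of WCL.

**Assumption 4.** The function $F_1$ is continuous and (1) holds with $\eta<1$. There are constants $c,\gamma_1,\rho,\xi>0$, $q>2$, $\beta_1>q\gamma_1$ and $0<\beta_2<\gamma_1$ such that:

(a) $Q_1(1-s)=cs^{-\gamma_1}\{1+O(s^\rho)\}$ as $s\to0$;

(b) $\int_0^1\tau(x,1)x^{-q\gamma_1-1}dx<\infty$ and $\int_1^\infty\tau(x,1)^2x^{-\gamma_1-1}dx<\infty$;

(c) $\sup_{0<x\le1/t}|\tau_t(x,1)-\tau(x,1)|/\min(x^{\beta_1},x^{\beta_2})=O(t^\xi)$ as $t\to0$.

Parts (b) and (c) follow from Assumptions 2–4 of WCL at $y=1$. Their Assumption 1, with second order index $\rho_1<0$, makes $\log\{s^{\gamma_1}Q_1(1-s)\}$ Cauchy as $s\to0$, and so gives (a) for every $\rho<-\rho_1$. Put
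$$
J(a)=a\int_0^\infty\tau(x,1)x^{-a-1}dx,\qquad\phi_0=\frac{2\kappa_0}{2-\kappa_0}J(\gamma_1),\qquad\omega=\frac1\eta-2\gamma_1 .
$$

**Theorem 2.** Under Assumption 4, $\kappa_0\ge\min(\gamma_1/2,\xi)$. Suppose in addition that $X^-\in L^\zeta$ for some $\zeta\in(1/\kappa_0,\infty]$, and let
$$
0<b<b_*:=\min(\gamma_1/2,\ \xi,\ \rho,\ \kappa_0-1/\zeta).
$$
If $M_n\to\infty$ and $M_nt_n^b\to0$, then Assumptions 1–3 hold with $\kappa=\kappa_0$, $r=0$ and $R_n\asymp M_n$.

Moreover, let $p\le k/n$, and let $\bar\kappa$ be any estimator with $M_n(\bar\kappa-\kappa_0)\log d_n\to0$ in probability. Then
$$
M_n\Big(\frac{d_n^{\bar\kappa}\,\hat\theta_{k/n}}{\operatorname{TG}_p(X;Y)}-1\Big)\xrightarrow{d}N\Big(0,\ \frac{J(2\gamma_1)}{\phi_0^2}\cdot\frac{4(\omega^2-\omega+2)}{(\omega+1)(\omega+2)}\Big). \tag{4}
$$
If $\log(1/p)=O(\log n)$, one such $\bar\kappa$ is $\hat\kappa$ computed from $\lfloor k(\log n)^3\rfloor$ observations instead of $k$.

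**Remark 1.** Under the hypotheses of Theorem 1 of WCL, their estimator $1+\hat\gamma_1-1/\hat\eta$ is an admissible $\bar\kappa$, and we may take $\zeta=\infty$. Theorem 2 allows $k\asymp n^a$ whenever $1-\eta<a<1-(1/\eta+2b_*)^{-1}$. Their Assumption 5 gives the same range with $b_*$ replaced by
$$
\min\{\gamma_1/2,\ \xi-\beta_2(1-\gamma_1),\ -\rho_1-(1/\eta-1)/2,\ \kappa_0\}.
$$
So Theorem 2 contains their theorem and strictly relaxes two of its four constraints on $k$.

**Remark 2.** The limit in (4) is the law of $4\phi_0^{-1}\{\int_0^1W(y)dy-W(1)/2\}$, where $W$ is the centered Gaussian process with covariance $J(2\gamma_1)(y_1\wedge y_2)^\omega$. The arXiv version of WCL has a plus sign before $W(1)/2$, which should be a minus. Its theorem for real losses rests on its Assumption 8. The first half of that assumption makes the exponent of $p$ in the second half smaller than $\gamma_1-1/\eta<0$, so the two halves are incompatible. Theorem 2 needs only a moment of $X^-$.

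### 2.3 Negative association

When $\eta\le1/2$, Assumption 1 cannot be deduced from conditions on the joint upper tail. We say that $X$ is Pareto($\gamma_1$) if $\mathbf P(X>x)=x^{-1/\gamma_1}$ for $x\ge1$.

**Proposition 2.** Let $0<\eta\le1/2$ and $0<\gamma_1<1$. There are $a>0$ and laws $P_g$ of $(X,Y)$, indexed by all measurable $g:(0,1/2)\to[-a,a]$, with the following properties.

(i) Under each $P_g$, $X$ is Pareto($\gamma_1$), $Y$ is uniform, and (1) holds with coefficient $\eta$.

(ii) All the $P_g$ coincide on the region $\{F_1(X)>1/2\}$.

(iii) Under $P_g$, $\theta(t)=\int_0^1g(tu)w_2(u)\,du$ for $t\le1/2$.

For $g(v)=\pm av^\nu$ with $\nu>0$, this gives
$$
\theta(t)=\mp aB(\nu)t^\nu,\qquad B(\nu):=\frac{2\nu}{(\nu+1)(\nu+2)}.
$$
Thus both signs and all exponents $\kappa<0$ occur with the same margins, the same $\eta$ and the same $\tau$. The exponent must therefore be estimated, and the next theorem shows what this costs.

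For $\nu,b,K>0$, let $\mathcal P(\nu,b,K)$ be the class of laws with continuous $F_2$ for which there are $c\ne0$ and $\kappa\in[-K,1]$ such that
$$
\Big|\log\frac{\theta(t)}{ct^{-\kappa}}\Big|\le Kt^b,\qquad\sigma(t)\le Kt^{-\nu}|\theta(t)|,\qquad0<t\le1/2 .
$$

**Theorem 3.** Let $np=O(1)$ and $\Delta_n=n^{-b/(1+2\nu+2b)}\log(1/p)$.

(i) With $k=\lceil n^{1-1/(1+2\nu+2b)}\rceil$,
$$
\lim_{z\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P(\nu,b,K)}P^n\Big(\Big|\log\frac{\tilde\theta_p}{\theta(p)}\Big|>z\Delta_n\Big)=0 .
$$

(ii) Fix $\eta\in(0,1/2]$ and $\gamma_1\in(0,1/2)$, and let $K$ be sufficiently large. There is $z>0$ such that
$$
\liminf_{n\to\infty}\ \inf_{\bar\theta}\ \sup_{g:\,P_g\in\mathcal P(\nu,b,K)}P_g^n\Big(\Big|\log\frac{\bar\theta}{\theta(p)}\Big|>z\Delta_n\Big)>0,
$$
where the infimum is over all estimators.

Hence $\Delta_n$ is the minimax rate for each $\eta\le1/2$. It cannot be improved even if both margins and the whole joint law above the median of $X$ are known.

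### 2.4 Logarithmic factors

If $\theta(t)$ contains a power of $\log(1/t)$ and $\lambda>\kappa$, the requirements $R_n\to\infty$ and $R_nA(t_n)\to0$ leave very little room for $k$. The Gaussian copula model of WCL has such a factor, and its conditional variance may be infinite. For these cases we extrapolate from three levels.

Fix $\alpha>0$. For $j=0,1,2$, let $k_j=\lfloor n^{1-2^j\alpha}\rfloor$ and $y_j=\log|\hat\theta_{k_j/n}|$. With $x=\log(1/p)/(\alpha\log n)$, define
$$
\check\theta_p=\operatorname{sgn}(\hat\theta_{k_0/n})\exp\big\{y_0+(x-1)(y_2-2y_1+y_0)+(3y_1-2y_0-y_2)\log_2x\big\}.
$$

**Theorem 4.** Suppose that $\mathbf E|X|^q<\infty$ for some $q\in(1,2]$. Suppose that, near zero, $\theta(t)=\pm t^{-\kappa}\ell(\log(1/t))$ with a fixed sign, where $\ell$ is regularly varying at infinity. If $4\alpha(1-\kappa)<1-1/q$, then for every $K\ge1$,
$$
\sup_{n^{-K}\le p\le n^{-\alpha}}\Big|\frac{\check\theta_p}{\operatorname{TG}_p(X;Y)}-1\Big|\to0\quad\text{in probability}.
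$$

## 3 Examples

Models 1 and 2 are the two simulation models of WCL.

**Model 1.** Let $0<a_2<a_1<1/2$. With probability $1/2$, $X$ and $Y$ are independent Pareto($a_1$). Otherwise $X=Y$ is Pareto($a_2$). Then $\eta=\max(a_2/a_1,1/2)$. Put $\epsilon=a_1/a_2-1$ and assume $\epsilon\ne a_1$. If $z$ solves $z+z^{1+\epsilon}=2t$, direct integration gives
$$
2t\,\mathbf E_tX^j=\frac z{1-ja_1}+\frac{z^{1+\epsilon-ja_1}}{1-ja_2},\qquad0<j<1/a_1 .
$$
Hence $\mu(t)=(1-a_1)^{-1}+Ct^{\epsilon-a_1}\{1+O(t^b)\}$ with $b=\min(\epsilon,a_1)$. The constant term cancels in (2). So Assumptions 1 and 2 hold with
$$
\kappa=a_1-\epsilon,\qquad\lambda=\max(a_1-\epsilon/2,0),\qquad A(t)=O(t^b).
$$
For $q$ slightly above 2, $\mathbf E_t|Z_t|^q$ is bounded if $\epsilon>2a_1$. If $\epsilon\le2a_1$, it is $O(t^{\epsilon(1-q/2)})$ and $R_n^2\asymp kt_n^\epsilon$. In both cases Lindeberg's condition follows from $R_n\to\infty$.

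Model 1(a) of WCL has $(a_1,a_2)=(0.35,0.3)$, so $\epsilon=b=-\rho_1=1/6$. Their theorem requires $k=o(n^{1/4})$ and hence $M_n=o(n^{1/16})$. Theorem 1 allows $n^{1/7}\ll k\ll n^{1/3}$. At $p=1/n$ it gives relative error $n^{-1/9+o(1)}$ for suitable $k$.

**Model 2.** Let $(\tilde X,Y)$ be standard bivariate normal with correlation $\varrho$, where $0<|\varrho|<1$. Let $X=\{1-\Phi(\tilde X)\}^{-\gamma_1}$, where $\Phi$ is the standard normal distribution function and $0<\gamma_1<1$. Here $\eta=(1+\varrho)/2$, with a slowly varying factor allowed in (1).

**Proposition 3.** In Model 2, $\theta(t)\sim\operatorname{sgn}(\varrho)\,Ct^{-\kappa}\{\log(1/t)\}^\beta$ as $t\to0$, where
$$
\kappa=\frac{\gamma_1\varrho^2}{1-\gamma_1(1-\varrho^2)},\quad\beta=\frac{\gamma_1-\kappa}2\qquad\text{if }\varrho>0,
$$
$$
\kappa=-\frac{\varrho^2}{2-\varrho^2},\quad\beta=-\frac{1+\kappa}2\qquad\text{if }\varrho<0.
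$$

Since $\kappa>-1$, Theorem 4 applies for every such $\varrho$ when $\alpha<\min(1-\gamma_1,1/2)/8$. For $\varrho>0$,
$$
\kappa-\kappa_0=\frac{1-\varrho}{1+\varrho}\cdot\frac{\{1-\gamma_1(1+\varrho)\}^2}{1-\gamma_1(1-\varrho^2)} .
$$
So $\kappa_0$ is the wrong exponent unless $\gamma_1(1+\varrho)=1$. Outside that case, suppose that $d_n\to\infty$ and that all three ingredients of the WCL estimator are consistent. Its ratio to the true value is then $d_n^{\kappa_0-\kappa+o_{\mathbf P}(1)}$, which tends to zero.

**Model 3.** Let $F_1$ be continuous and $\mathbf EX^2<\infty$. Suppose that $(1-F_1(X),V)$ has density $c_0(s)+v^\nu c_1(s)+O(v^{\nu+b})$ as $v\to0$, uniformly in $s$, where $\nu,b>0$ and $c_0,c_1$ are bounded. If $m_1=\int_0^1Q_1(1-s)c_1(s)\,ds\ne0$, then
$$
\theta(t)=-m_1B(\nu)t^\nu\{1+O(t^b)\}.
$$
Also $\sigma(t)$ has a positive limit and $Z_t^2$ is uniformly integrable. Theorem 1 applies when $kt_n^{2\nu}\to\infty$ and $kt_n^{2\nu+2b}\to0$.

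An example is the Farlie–Gumbel–Morgenstern density $1-(1-2s)(1-2v)$. It has $\eta=1/3$ and $\theta(t)=-t\operatorname{Gini}(X)/3$ exactly, so any $n^{2/3}\ll k\ll n$ may be used.

**Model 4.** Let $X=aY+\varepsilon$, where $a\ne0$ and $\varepsilon$ is a nondegenerate normal variable independent of $Y$.

If $Y$ is Pareto($\gamma_1$) with $\gamma_1<1/2$ and $a>0$, then $\eta=1$, $\kappa=\lambda=\gamma_1$, $r\neq0$ and $A\equiv0$. As $Z_t^2$ is uniformly integrable, Theorem 1 holds for every intermediate sequence $k$.

If $Y$ is standard normal, then $(X,Y)$ is bivariate normal and $\eta$ can be any value in $(0,1)$ other than $1/2$. Integration by parts in (2) gives
$$
\theta(t)=2a\int_0^1(1-u)\mathcal M(tu)\,du,\qquad\mathcal M(v)=v/\Phi'(\Phi^{-1}(1-v)).
$$
The expansion of Mills' ratio gives $\mathcal M(v)\sim\{2\log(1/v)\}^{-1/2}$ and $v\mathcal M'(v)/\mathcal M(v)=O(1/\log(1/v))$. Hence $\kappa=0$ and $A(t)=O(1/\log(1/t))$. Since $\operatorname{Var}_tY\to0$, we have $\lambda=0$ and $Z_t^2$ is uniformly integrable. Theorem 1 applies when $\log n\ll k\ll(\log n)^3$.

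## 4 Proofs

Let $T$ be the $(k+1)$th smallest of the variables $V_i=1-F_2(Y_i)$. For an intermediate sequence $k$, this uniform order statistic satisfies
$$
N_n:=\sqrt k\,(T/t_n-1)\xrightarrow{d}N(0,1).
$$
Given $T=s$, the $k$ pairs with $V_i<s$, listed in the order of their indices, are independent with law $\mathbf P_s$. Denote their values of $(Z_s,V/s)$ by $(Z_i,U_i)$, $1\le i\le k$.

For $w=a_2w_2+a_3w_3$, put
$$
\hat L(w)=a_2\hat\theta_{k/n}+a_3\hat D_{k/n},\qquad L_s(w)=a_2\theta(s)+a_3D(s),
$$
$$
g_s(u)=\mathbf E_s[Z_sw'(U)I(U>u)],\qquad\psi_i=Z_iw(U_i)+g_s(U_i).
$$
Note that $|g_s|\le\sup|w'|$.

**Lemma 1.** Given $T=s$, $\hat L(w)$ has mean $L_s(w)$. If $0<\sigma(s)<\infty$, then
$$
\sqrt k\,\frac{\hat L(w)-L_s(w)}{\sigma(s)}=\frac1{\sqrt k}\sum_{i=1}^k(\psi_i-\mathbf E_s\psi_1)+e_k,\qquad\mathbf E[e_k^2\mid T=s]\le C/k,
$$
where $C$ depends only on $w$. In particular, $\operatorname{Var}(\hat L(w)\mid T=s)\le C\sigma^2(s)/k$.

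**Proof.** The statistics $\hat\theta_{k/n}$ and $\hat D_{k/n}$ are U-statistics of degrees $m=2$ and $m=3$ in the $k$ retained pairs. The kernel $H_m$ is the loss at the smallest of $m$ values of $U$, minus the loss at the second smallest. It is unchanged by a shift of $X$.

Given $U_1=u$, the mean coefficient of the first loss in $H_m$ is $1-2u$ for $m=2$, and $(1-u)^2-2u(1-u)$ for $m=3$. In both cases it equals $w_m(u)/m$. With (2) and (3), this gives the mean.

Given $U_1=u$ and $U_2=u'$, the mean coefficient of the second loss is
$$
1-2I(u'>u)\quad(m=2),\qquad1-2u'+(3u'-2)I(u'>u)\quad(m=3).
$$
In both cases the factor multiplying the indicator is $w_m'(u')/\{m(m-1)\}$. Therefore $m\,\mathbf E_s[H_m\mid Z_1,U_1]/\sigma(s)$ equals $\psi_1$, for $w=w_m$, up to an additive constant.

By Hoeffding's (1948) decomposition, a centered U-statistic of degree $m$ differs from its linear projection by a term with second moment at most $C_m\mathbf E_sH_m^2/k^2$. Here $\mathbf E_sH_m^2\le2m\sigma^2(s)$, which gives the bound on $e_k$. ∎

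**Lemma 2.** If $\kappa\le1$, $A(t)\le1$ and $1/2\le x\le2$, then
$$
\frac{\theta(tx)}{\theta(t)}=x^{-\kappa}\{1+O(A(t))\},\qquad\frac{D(tx)}{\theta(t)}=x^{-\kappa}\Big\{\frac3{3-\kappa}+O(A(t))\Big\},
$$
with absolute implied constants.

**Proof.** For $0<u\le1$, the inequality $|e^y-1|\le|y|e^{|y|}$ gives
$$
\big|(xu)^\kappa\theta(txu)/\theta(t)-1\big|\le CA(t)(1+|\log u|)/u .
$$
Take $u=1$ for the first claim. For the second, integrate against $3u^{2-\kappa}du$. ∎

**Lemma 3.** Under Assumptions 1 and 2, $\operatorname{Var}_s\psi_1\to\Sigma(w)$ as $s\to0$, and $\Sigma(w)>0$ for $w\ne0$.

**Proof.** Since $t\mu(t)=\int_0^t\mathbf E[X\mid V=v]\,dv$, both $\mu$ and $\theta$ are locally absolutely continuous. By (2),
$$
t^2\theta(t)=4\int_0^tv\mu(v)\,dv-2t^2\mu(t).
$$
Differentiation gives $(\mu+\theta/2)'(t)=-\theta(t)/t$ almost everywhere. Put $\Lambda(u)=\int_u^1x^{-\kappa-1}dx$. The uniform convergence theorem for regularly varying functions yields, for $0<u\le1$,
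$$
\frac{\mu(su)-\mu(s)}{\theta(s)}=\int_u^1\frac{\theta(sx)}{\theta(s)}\frac{dx}x-\frac12\Big(\frac{\theta(su)}{\theta(s)}-1\Big)\to(1-\kappa/2)\Lambda(u).
$$
Let $h(u)=r_0\{\Lambda(u)-u^{-\kappa}\}$, which is square integrable because $\kappa<1/2$. Recall that $r_0\ne0$ only if $\kappa=\lambda$. We obtain
$$
\mathbf E_s[Z_sI(U<u)]=u\,\frac{\mu(su)-\mu(s)}{\sigma(s)}\to r_0u\Lambda(u)=\int_0^uh(x)\,dx \tag{5}
$$
and
$$
\begin{aligned}
\mathbf E_s[Z_s^2I(U<u)]&=u\,\frac{\sigma^2(su)+\{\mu(su)-\mu(s)\}^2}{\sigma^2(s)}\\
&\to u^{1-2\lambda}+r_0^2u\Lambda^2(u)=\int_0^u\{h^2(x)+(1-2\lambda-r_0^2)x^{-2\lambda}\}\,dx .
\end{aligned}\tag{6}
$$

Relation (6) is weak convergence of probability measures on $[0,1]$. Hence
$$
\mathbf E_s[Z_s^2w^2(U)]\to\int_0^1w^2(u)\{h^2(u)+(1-2\lambda-r_0^2)u^{-2\lambda}\}\,du .
$$
The functions $h_s(u)=\mathbf E_s[Z_s\mid U=u]$ lie in the unit ball of $L^2(0,1)$, so by (5) they converge weakly to $h$. Thus $g_s(u)\to g(u):=\int_u^1hw'$ pointwise and boundedly, and therefore in $L^2$. It follows that $\int h_swg_s\to\int hwg$ and $\mathbf E_s\psi_1\to\int(hw+g)$. Combining these limits,
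$$
\operatorname{Var}_s\psi_1\to(1-2\lambda-r_0^2)\int_0^1w^2(u)u^{-2\lambda}du+\operatorname{Var}\{h(U)w(U)+g(U)\}.
$$
Integration by parts gives
$$
h(u)w(u)+g(u)=h(1)w(1)+r_0(1-\kappa)\int_u^1w(x)x^{-\kappa-1}dx,
$$
so the limit is $\Sigma(w)$.

For an interval $E\subset(0,1)$, the Cauchy–Schwarz inequality gives
$$
\{\mathbf E_s[Z_sI(U\in E)]\}^2\le|E|\,\mathbf E_s[Z_s^2I(U\in E)].
$$
Let $s\to0$, divide by $|E|^2$, and shrink $E$ to a point. By (5) and (6), $1-2\lambda-r_0^2\ge0$. Both terms of $\Sigma(w)$ are therefore nonnegative. For $w\ne0$, the first is positive if $r_0=0$, and the second is positive if $r_0\ne0$. ∎

**Proof of Proposition 1.** Since $w_2$ and $\chi_\kappa$ are linearly independent, Lemma 3 shows that $\Omega$ is positive definite.

Fix $w=x_1w_2+x_2\chi_\kappa\ne0$ and a sequence $s=s_n$ with $|s/t_n-1|\le k^{-1/4}$. We have
$$
\mathbf P_s\le(2t_n/s)\mathbf P_{2t_n},\qquad|\mu(s)-\mu(2t_n)|\le(2t_n/s)^{1/2}\sigma(2t_n),\qquad\sigma(s)\asymp\sigma(2t_n).
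$$
Hence $|Z_s|\le C(1+|Z_{2t_n}|)$, and Assumption 3 gives Lindeberg's condition for the $\psi_i$. By Lemmas 1 and 3, the conditional law of
$$
\Gamma_n=\sqrt k\,\{\hat L(w)-L_T(w)\}/\sigma(T)
$$
given $T=s_n$ tends to $N(0,\Sigma(w))$.

The sequence $s_n$ was arbitrary, so the conditional characteristic functions converge uniformly over $|s/t_n-1|\le k^{-1/4}$. This range contains $T$ with probability tending to one. Therefore $(\Gamma_n,N_n)$ converges to a pair of independent normal variables.

By Lemma 2, $L_T(w)/\theta(t_n)=x_1(T/t_n)^{-\kappa}+O_{\mathbf P}(A(t_n))$. Also $\sigma(T)/\sigma(t_n)\to1$ in probability and $R_n/\sqrt k\to|r|$. Thus
$$
R_n\Big(\frac{\hat L(w)}{\theta(t_n)}-x_1\Big)=\operatorname{sgn}(\theta(t_n))\,\Gamma_n-x_1\kappa|r|N_n+o_{\mathbf P}(1).
$$
The Cramér–Wold device gives
$$
R_n\big(\hat\theta_{k/n}/\theta(t_n)-1,\ \hat L(\chi_\kappa)/\theta(t_n)\big)\xrightarrow{d}N(0,\Omega).
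$$
Finally,
$$
\hat\kappa-\kappa=\frac{\hat L(\chi_\kappa)}{(1-\kappa/3)\hat D_{k/n}},
$$
and the denominator is $\theta(t_n)\{1+o_{\mathbf P}(1)\}$ by Lemmas 1 and 2. ∎

**Proof of Theorem 1.** With probability tending to one, $\hat\theta_{k/n}$ has the sign of $\theta$. On this event put
$$
\Xi_n=R_n\big(\log\{\hat\theta_{k/n}/\theta(t_n)\},\ \hat\kappa-\kappa\big)^\top .
$$
By Proposition 1, $\Xi_n\xrightarrow{d}N(0,\Omega)$. By the definition of $A$, for all $p\le t_n$,
$$
\Big|R_n\log\frac{\tilde\theta_p}{\theta(p)}-(1,\log d_n)\,\Xi_n\Big|\le R_nA(t_n)(1+\log d_n).
$$
Since $R_ns_p\asymp1+\log d_n$, we obtain, uniformly in $p$,
$$
\frac1{s_p}\log\frac{\tilde\theta_p}{\theta(p)}=\mathbf u_p^\top\,\Omega^{-1/2}\Xi_n+o(1), \tag{7}
$$
where $\mathbf u_p=\Omega^{1/2}(1,\log d_n)^\top/(R_ns_p)$ is a deterministic unit vector. Passing to subsequences along which $\mathbf u_p$ converges proves the limit in (i). If $\log d_n=o(R_n)$, then $s_p\to0$ and the delta method gives the second claim of (i).

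For (ii), we first show that $\hat\Sigma(w)/\sigma^2(t_n)\to\Sigma(w)$ in probability for fixed $w$. As before, it suffices to condition on $T=s$ with $|s/t_n-1|\le k^{-1/4}$. Let $U_{(i)}$ be the ordered $U_i$, let $Z_{[i]}$ be their companions, and let $\bar Z$ be the mean of the $Z_i$. Put
$$
\hat g(u)=\frac1k\sum_jZ_jw'(U_j)I(U_j>u),\qquad\delta_k=\max_i|U_{(i)}-i/k|.
$$
Then
$$
\Big|\frac{\hat\psi_i}{\sigma(s)}-Z_{[i]}w(U_{(i)})-\hat g(U_{(i)})\Big|\le C\Big\{|\bar Z|+\delta_k\Big(|Z_{[i]}|+\frac1k\sum_j|Z_j|\Big)\Big\}.
$$
Here $\bar Z$ and $\delta_k$ are $o_{\mathbf P}(1)$, and $k^{-1}\sum Z_i^2=O_{\mathbf P}(1)$. Conditioning on $U_1$ shows that $\mathbf E_s\{\hat g(U_1)-g_s(U_1)\}^2\le C/k$. So $\hat\Sigma(w)/\sigma^2(s)$ differs by $o_{\mathbf P}(1)$ from the empirical variance of $\psi_1,\dots,\psi_k$.

The mean of the $\psi_i$ is $\mathbf E_s\psi_1+o_{\mathbf P}(1)$. For their mean square, truncate at $\varepsilon\sqrt k$. The average of $\psi_i^2I(|\psi_i|\le\varepsilon\sqrt k)$ has variance at most $C\varepsilon^2$, and the remaining part has expectation tending to zero by Lindeberg's condition. Lemma 3 now gives the claim.

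Both $\hat\Sigma$ and $\Sigma$ are quadratic forms on a two-dimensional space, so the convergence is uniform on bounded sets of $w$. Also $\hat\kappa\to\kappa$ and $\hat\theta_{k/n}/\theta(t_n)\to1$ in probability, and $R_n^2/k\to r^2$. Therefore
$$
R_n^2\hat s_p^2=(1,\log d_n)\,\hat\Omega\,(1,\log d_n)^\top,
$$
where $\hat\Omega$ does not depend on $p$ and tends to $\Omega$ in probability. As $\Omega$ is positive definite, (ii) follows.

By (7) and (ii),
$$
\sup_{p\le t_n}\hat s_p^{-1}\big|\log\{\tilde\theta_p/\theta(p)\}\big|\le\|\Omega^{-1/2}\Xi_n\|+o_{\mathbf P}(1).
$$
The squared norm has a $\chi^2$ limit with two degrees of freedom, which proves (iii). ∎

**Proof of Theorem 2.** Write $\gamma=\gamma_1$ and $S=1-F_1(X)$, so that $X=Q_1(1-S)$ almost surely. Assumption 4(b) and monotonicity give $\tau(x,1)=O(x^{\gamma/2})$ as $x\to\infty$. Hence $0<J(a)<\infty$ for $\gamma/2<a\le q\gamma$. Taking $x=1/t$ in Assumption 4(c) gives
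$$
t^{1-1/\eta}=O(t^{-\gamma/2}+t^{\xi-\beta_2}),
$$
and so $\kappa_0\ge\min(\gamma/2,\xi)$.

For $a>0$, Fubini's theorem gives
$$
\mathbf E_tS^{-a}=1+t^{1/\eta-1-a}\,a\int_0^{1/t}\tau_t(x,1)x^{-a-1}dx .
$$
Let $\gamma\le a\le q\gamma$. Replacing $\tau_t$ by $\tau$ changes the integral by $O(t^\xi)$. Extending the range to infinity then changes it by $O(t^{\gamma/2})$. The initial term $1$ has relative size $O(t^{\kappa_0})$. Therefore
$$
\mathbf E_tS^{-a}=t^{1/\eta-1-a}\{J(a)+O(t^b)\},\qquad\gamma\le a\le q\gamma. \tag{8}
$$
For $a=\gamma-b>\gamma/2$, replacing $\tau_t$ by $\tau$ changes the integral by $O(t^{\xi-b})=O(1)$. Hence
$$
\mathbf E_tS^{b-\gamma}=O(t^{b-\kappa_0}). \tag{9}
$$

The function $t\,\mathbf E_tS^{-q\gamma}$ is nondecreasing in $t$, so (8) forces $q\gamma\le1/\eta$. Thus $\lambda:=\gamma+1/2-1/(2\eta)$ satisfies $\kappa_0<\lambda<1/2$. In particular $\zeta>2$. With $q'=\min(q,\zeta)$,
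$$
(\mathbf E_t|X^-|^{q'})^{1/q'}=O(t^{-1/\zeta})=O(t^{b-\kappa_0}).
$$
By Assumption 4(a), $X^+=cS^{-\gamma}+O(S^{b-\gamma})$ uniformly over $0<S<1$. Together with (8) and (9), this yields
$$
\mu(t)=cJ(\gamma)t^{-\kappa_0}\{1+O(t^b)\},\qquad\sigma^2(t)\sim c^2J(2\gamma)t^{-2\lambda},
$$
$$
\mathbf E_t|Z_t|^{q'}=O\big(t^{(1/\eta-1)(1-q'/2)}\big).
$$
By (2),
$$
\theta(t)=c\phi_0t^{-\kappa_0}\{1+O(t^b)\}. \tag{10}
$$
Hence $r=0$, $A(t)=O(t^b)$ and $R_n\sim M_n\phi_0J(2\gamma)^{-1/2}$. Also
$$
k^{1-q'/2}\mathbf E_{2t_n}|Z_{2t_n}|^{q'}=O(M_n^{2-q'})\to0 .
$$
This proves Assumptions 1–3.

By (10),
$$
\frac{d_n^{\bar\kappa}\hat\theta_{k/n}}{\theta(p)}=d_n^{\bar\kappa-\kappa_0}\,\frac{\hat\theta_{k/n}}{\theta(t_n)}\,\{1+O(t_n^b)\}.
$$
The first and third factors are $1+o_{\mathbf P}(1/M_n)$. Since $1-2\lambda=\omega$,
$$
\Sigma(w_2)=4\omega\int_0^1(1-2u)^2u^{\omega-1}du=\frac{4(\omega^2-\omega+2)}{(\omega+1)(\omega+2)},
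$$
and Proposition 1 gives (4).

Finally, let $k'=\lfloor k(\log n)^3\rfloor$, with corresponding rate $M_n'=M_n(k'/k)^{1/(2\eta)}$. Choose $b'\in(b,b_*)$. Since $nt_n^{1/\eta+2b}=(M_nt_n^b)^2\to0$, the level $t_n$ is at most a negative power of $n$. Therefore $M_n'(k'/n)^{b'}\to0$, and Proposition 1 applies to $k'$. The resulting estimator of $\kappa_0$ has error $O_{\mathbf P}(1/M_n')=o_{\mathbf P}(1/(M_n\log n))$. ∎

**Proof of Proposition 2.** We construct the density of $(S,V)$ on $(0,1)^2$ and put $X=S^{-\gamma_1}$, $Y=1-V$. Choose bounded functions $\varphi_0,\varphi_1$, vanishing outside $[1/2,1]$, with
$$
\int\varphi_i(s)s^{-j\gamma_1}ds=I(i=j),\qquad i,j\in\{0,1\}.
$$
For $0<\delta<1/2$, let
$$
f(s,v)=\{(sv)^{1/(2\eta)-1}-1\}\,I(s<\delta,\ v<\delta).
$$
Since $\eta\le1/2$, we have $-1\le f\le0$. Extend $g$ by zero to $[1/2,1)$, and define
$$
f_g(s,v)=f(s,v)-\sum_{j=0}^1\varphi_j(s)\int_0^\delta f(x,v)x^{-j\gamma_1}dx+\varphi_1(s)g(v),
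$$
$$
c_g(s,v)=1+f_g(s,v)-f_g(s,1-v).
$$

Fix $\delta$ and $a$ so small that $|f_g(s,v)|\le1/2$ for all $s\ge1/2$ and all $|g|\le a$. At most one of $f_g(s,v)$ and $f_g(s,1-v)$ is nonzero. Hence
$$
0\le c_g\le2,\qquad c_g(s,v)\ge1/2\ \text{ for }s\ge1/2 . \tag{11}
$$
By construction, $\int f_g(s,v)\,ds=0$ and $\int s^{-\gamma_1}f_g(s,v)\,ds=g(v)$. By symmetry, $\int c_g(s,v)\,dv=1$. Thus $c_g$ is a copula density, and
$$
\mathbf E[X\mid V=v]=(1-\gamma_1)^{-1}+g(v),\qquad v<1/2 .
$$
With (2), this proves (iii).

For $s<1/2$ the density does not depend on $g$, which proves (ii). On $(0,\delta)^2$ it equals $(sv)^{1/(2\eta)-1}$. So (1) holds with $\tau(x,y)=4\eta^2(xy)^{1/(2\eta)}$, which proves (i). ∎

**Proof of Theorem 3.** Let $k$ be as in (i) and put $t=t_n$. Then $nt^{1+2\nu+2b}\to1$, so $k^{-1/2}t^{-\nu}\sim t^b$. Since $np=O(1)$, we have $d_n\to\infty$ and $\Delta_n\asymp t^b\log d_n$.

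(i) All bounds in this part are uniform over $\mathcal P(\nu,b,K)$. We have $A(t)\le Ct^b$. The variable $x=T/t$ has the same law throughout the class and satisfies $x-1=O_{\mathbf P}(t^b)$. If $1/2\le x\le2$, then $\sigma(T)/\sqrt k\le Ct^b|\theta(t)|$. Lemmas 1 and 2 and Chebyshev's inequality give
$$
\frac{\hat\theta_{k/n}}{\theta(t)}=1+O_{\mathbf P}(t^b),\qquad\frac{\hat D_{k/n}}{\theta(t)}=\frac3{3-\kappa}+O_{\mathbf P}(t^b).
$$
Since $\kappa\in[-K,1]$, it follows that $\hat\kappa-\kappa=O_{\mathbf P}(t^b)$. Also $|\log\{d_n^\kappa\theta(t)/\theta(p)\}|\le2Kt^b$. Hence $\log\{\tilde\theta_p/\theta(p)\}=O_{\mathbf P}(t^b\log d_n)$.

(ii) Put $\epsilon=t^b$, and let $n$ be so large that $\epsilon\le\nu/2$. Define
$$
g_0(v)=av^\nu,\qquad g_1(v)=av^\nu\max\{1,(t/v)^\epsilon\}.
$$
Both functions are bounded by $a$, and they agree for $v\ge t$. For $v<t$,
$$
0\le g_1(v)-g_0(v)\le a\epsilon t^\nu(v/t)^{\nu/2}\log(t/v)\le C\epsilon t^\nu. \tag{12}
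$$

Let $\theta_j$ be the functional under $P_{g_j}$. Then $\theta_0(s)=-aB(\nu)s^\nu$. For $s\le t$, $\theta_1(s)$ equals
$$
\pi(s):=-aB(\nu-\epsilon)t^\epsilon s^{\nu-\epsilon}.
$$
For $t<s\le1/2$, (12) gives $\theta_1(s)/\theta_0(s)=1+O(\epsilon)$. Therefore
$$
|\log\{\theta_1(s)/\pi(s)\}|\le C\epsilon+\epsilon\log(s/t)\le Cs^b,
$$
where we used $\log y\le y^b/b$. In addition, $|\theta_j(s)|\ge s^\nu/C$ for all $s\le1/2$, and $\sigma^2(s)\le2/(1-2\gamma_1)$ by (11). So both laws belong to $\mathcal P(\nu,b,K)$ for a sufficiently large $K$ that does not depend on $n$.

The two densities differ only where $S\ge1/2$. By (11) and (12), their Kullback–Leibler divergence satisfies
$$
\mathrm{KL}(P_{g_1},P_{g_0})\le\iint\frac{(c_{g_1}-c_{g_0})^2}{c_{g_0}}\le C\epsilon^2t^{1+2\nu}\le C/n .
$$
For any laws $P,Q$ and any event $E$, one has $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Tsybakov, 2009, Lemma 2.6). Hence the two error probabilities of any test between $P_{g_0}^n$ and $P_{g_1}^n$ sum to at least $e^{-C}/2$.

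On the other hand,
$$
\log\{\theta_1(p)/\theta_0(p)\}=\epsilon\log d_n+O(\epsilon)>2z\Delta_n
$$
for some $z>0$ and all large $n$. No estimate can be within $z\Delta_n$ of both values on the logarithmic scale. So every estimator errs by more than $z\Delta_n$ with probability at least $e^{-C}/4$ under one of the two laws. ∎

**Proof of Theorem 4.** Since $\mathbf E_s|X|^q\le C/s$, we have $|\theta(s)|\le Cs^{-1/q}$. Hence $\kappa\le1/q$ and $4\alpha<1$, so each $k_j$ is an intermediate sequence.

Take $k=k_j$. Given $T=s$, the U-statistic $\hat\theta_{k/n}$ is an average, over permutations, of means of $\lfloor k/2\rfloor$ independent copies of its kernel. For independent centered variables $\xi_i$ and $1\le q\le2$, von Bahr and Esseen (1965) proved that $\mathbf E|\sum\xi_i|^q\le2\sum\mathbf E|\xi_i|^q$. With Jensen's inequality this gives
$$
\mathbf E\big[|\hat\theta_{k/n}-\theta(s)|^q\mid T=s\big]\le Ck^{1-q}/s .
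$$
Therefore
$$
\frac{\hat\theta_{k/n}-\theta(T)}{\theta(k/n)}=O_{\mathbf P}\big(n^{-(1-1/q)+2^j\alpha(1-\kappa)+o(1)}\big)=o_{\mathbf P}(1).
$$
As $|\theta|$ is regularly varying, $\hat\theta_{k_j/n}/\theta(n^{-2^j\alpha})\to1$ in probability. In particular, $\check\theta_p$ has the correct sign with probability tending to one.

Let $L=\alpha\log n$, and let $\beta$ be the index of $\ell$. We have shown that
$$
y_j=2^j\kappa L+\log\ell(L)+j\beta\log2+o_{\mathbf P}(1).
$$
Thus
$$
y_2-2y_1+y_0=\kappa L+o_{\mathbf P}(1),\qquad3y_1-2y_0-y_2=\beta\log2+o_{\mathbf P}(1).
$$
Uniformly over $1\le x\le K/\alpha$, it follows that
$$
\log|\check\theta_p|=\kappa xL+\log\ell(L)+\beta\log x+o_{\mathbf P}(1)=\log|\theta(p)|+o_{\mathbf P}(1).
$$
The last step is the uniform convergence theorem for $\ell$. ∎

**Proof of Proposition 3.** Let $f(x)=\{1-\Phi(x)\}^{-\gamma_1}$ and $\varsigma^2=1-\varrho^2$, and let $N$ be standard normal. Put $m(v)=\mathbf E[X\mid V=v]$ and $y=\Phi^{-1}(1-v)$. As $v\to0$,
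$$
e^{y^2/2}\sim(\sqrt{2\pi}\,yv)^{-1},\qquad y^2\sim2\log(1/v). \tag{13}
$$
If $e_a:=1-a\varsigma^2>0$ and $G\ge0$, completing the square gives
$$
\mathbf E\big[e^{a\tilde X^2/2}G(\tilde X)\mid Y=y\big]=e_a^{-1/2}\exp\Big(\frac{a\varrho^2y^2}{2e_a}\Big)\,\mathbf EG\Big(\frac{\varrho y}{e_a}+\frac{\varsigma N}{\sqrt{e_a}}\Big). \tag{14}
$$

Suppose that $\varrho>0$. Take $a=\gamma_1$ and $G(x)=f(x)e^{-\gamma_1x^2/2}$. Then $G(x)\le C(1+|x|)^{\gamma_1}$ for all $x$, and $G(x)\sim Cx^{\gamma_1}$ as $x\to\infty$. Dominated convergence in (14) gives
$$
m(v)\sim Cy^{\gamma_1}e^{\kappa y^2/2}.
$$

Suppose that $\varrho<0$. Take $a=-1$ and $G(x)=\{f(x)-1\}e^{x^2/2}I(x\le0)$. Then $G(x)\le C/(1+|x|)$, and $G(x)\sim C/|x|$ as $x\to-\infty$. Also $yG(\varrho y/e_a+\varsigma N/\sqrt{e_a})\le C(1+|N|)$. Dominated convergence in (14) gives
$$
\mathbf E[(X-1)I(\tilde X\le0)\mid Y=y]\sim Cy^{-1}e^{\kappa y^2/2}.
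$$
For $x,y>0$, the $N(\varrho y,\varsigma^2)$ density at $x$ is at most $e^{-\varrho^2y^2/(2\varsigma^2)}$ times the $N(0,\varsigma^2)$ density. Since $\mathbf Ef(\varsigma N)<\infty$ and $\varsigma^2<2-\varrho^2$, the contribution of $\{\tilde X>0\}$ is negligible.

By (13), in both cases
$$
m(v)-I(\varrho<0)\sim Cv^{-\kappa}\{\log(1/v)\}^\beta,
$$
with $\kappa<1$. Constants cancel in $\theta(t)=\int_0^1m(tu)w_2(u)\,du$. Potter's bounds and dominated convergence then give
$$
\theta(t)\sim\frac{2\kappa}{(1-\kappa)(2-\kappa)}\,Ct^{-\kappa}\{\log(1/t)\}^\beta .
$$
Since $\kappa$ has the sign of $\varrho$, the proof is complete. ∎
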